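# Brute-Force Guessing and the Gács–Körner Theorem for Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a guessing adversary learns from a long record of a source with memory. For a stationary pair $(X,Y)$, we consider attributes of $X_1,\dots,X_n$ that can be found from $Y_1,\dots,Y_n$ with subexponentially many guesses and non-vanishing probability. The leakage rate is the largest exponent of the cost of guessing such an attribute without $Y$. For every absolutely regular source, it is proved to equal the entropy rate of the common uncertain variable of a block, conditioned on all symbols outside the block. This extends the Gács–Körner theorem from memoryless sources, and the strong converse holds for every totally ergodic source. For hidden Markov sources with a forgetting property, the same rate is attained by one guess with vanishing error, so it equals the Gács–Körner common information rate. The conditioning is essential. Every finitely presented group yields a finite-state system that has no common factor, and zero maximin information at every horizon, yet leaks at the entropy rate of a random walk on the group.

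## I. Introduction

Released data often form a stream: a sensor reports on an evolving state, and an observer keeps every report. An operational measure of leakage, in the sense of [2], should say which properties of the whole trajectory this observer can guess.

Ding and Farokhi [1] measured leakage by the reduction in the number of trials needed to guess an attribute $U=g\circ X$. They showed that the attributes that can always be found in one trial are governed by the maximin information $I_\star$ of Nair [3], that is, by the common uncertain variable of $X$ and $Y$ [4]. They asked which attribute is the most vulnerable in a stochastic setting, and how leakage behaves in time for a system

$$X_{t+1}=f(X_t,W_t),\qquad Y_t=g(X_t,V_t).\tag{1}$$

Their maximal leakage saturates in such a system. Suppose that the state graph is finite and primitive and that some output rules out some state. A record beginning with this output excludes a constant fraction of all trajectories, so [1, Proposition 4] gives $\mathcal L_\star(X^n\to Y^n)=H_0(X^n)-O(1)$. We therefore ask which attributes can be guessed from the records that typically occur.

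For memoryless sources, the theorem of Gács and Körner [5] gives the answer: only the common variable of each pair $(X_t,Y_t)$ can be extracted. It was sharpened by Witsenhausen [6], extended to limited communication by Ahlswede and Csiszár [7], and reproved by Csirmaz [8]; see the survey [9]. The Gács–Körner rate is defined for general sources in [10], but we know of no published characterization for sources with memory. Two formulas suggest themselves: the entropy rate of the common variable of $X^n$ and $Y^n$, and the entropy of the largest common factor of the two processes. Both turn out to be wrong, even for finite-state systems.

**Contributions**:

1) We determine the brute-force leakage rate of every absolutely regular source. It is the entropy rate $\Gamma$ of the common uncertain variable of a block *given its exterior*, and this variable supplies a worst-case attribute. Above $\Gamma$, an adversary with $Y^n$ and subexponentially many guesses does no better than one without $Y^n$. Below $\Gamma$, one guess succeeds with probability bounded away from zero.

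2) For hidden Markov sources whose state is forgotten given $X$ and given $Y$, we raise the success probability to one. Hence $\Gamma$ is the rate of common randomness obtainable without communication. An example shows that the hypothesis cannot be dropped.

3) We realize the asymptotic entropy of random walks on all finitely presented groups and monoids as the leakage rate of systems (1) in which $X$ and $Y$ have no common function at all.

**Organization**: Section II defines $\Gamma$. Section III treats brute-force guessing, and Section IV treats a single guess. Section V constructs the systems with no common function, and Section VI concludes. The longer proofs are in the appendices.

## II. Common Uncertain Variables of Stationary Sources

Logarithms are in base $2$, and $\|p-q\|$ is the total variation distance. A *source* is a stationary process $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, on a finite alphabet $\mathcal Z=\mathcal X\times\mathcal Y$. Its entropy rate is $h$. We write $Z_A=(Z_t)_{t\in A}$ and $X^n=X_{[1,n]}$. All $\sigma$-fields are completed.

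The source is *totally ergodic* if every positive power of the shift is ergodic. Let $\beta(r)$ be the total variation distance between the law of $(Z_{\le0},Z_{>r})$ and the product of its two marginals. The source is *absolutely regular*, or weak Bernoulli, if $\beta(r)\to0$. This implies total ergodicity. It holds for every finite-valued function of a stationary, irreducible, aperiodic Markov chain on a countable set [11]. For $A=[1,n]$ and $A'=[1-r,n+r]$, three applications of the definition give

$$\big\|\mathrm{Law}(Z_A,Z_{A'^c})-\mathrm{Law}(Z_A)\otimes\mathrm{Law}(Z_{A'^c})\big\|\le3\beta(r).\tag{2}$$

Let $\pi$ be a distribution on a finite set of pairs $(x,y)$. Its support is the joint range of two uncertain variables. Join two points of the support if they share a coordinate, and call the connected classes the *components* of $\pi$. The component containing the realization is the common uncertain variable [3], [4]. It can be computed from $x$ alone and from $y$ alone, and it determines every other variable with this property. The maximin information is the logarithm of the number of components.

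**Definition 1 (Conditional Common Variable).** For a finite interval $A$, let $\pi_A$ be the conditional law of $Z_A=(X_A,Y_A)$ given the exterior $Z_{A^c}$. Let $K_A$ be the component of $\pi_A$ that contains $Z_A$, and put

$$\mathcal G_A=\sigma(K_A,Z_{A^c}),\qquad \zeta_A=-\log\mathbb P(Z_A\mid\mathcal G_A),\qquad F_{|A|}=\mathbb E\zeta_A=H(Z_A\mid\mathcal G_A).$$

Conditioning on both sides of a block is familiar from Gibbs measures and from erasure entropy [12]. Applying the property of the common variable for each value of the exterior gives

$$\mathcal G_A=\sigma(X_A,Z_{A^c})\cap\sigma(Y_A,Z_{A^c}).$$

Consequently,

$$\mathcal G_{A'}\vee\sigma(Z_{A'\setminus A})\subseteq\mathcal G_A\qquad\text{whenever }A\subseteq A'.\tag{3}$$

**Proposition 1 (Existence of the Rate).**

a) The limit $F=\lim F_n/n=\sup F_n/n$ exists. We define $\Gamma=h-F$.

b) If the source is totally ergodic, then $\zeta_{[1,n]}/n\to F$ in $L^1$.

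c) If the source is absolutely regular, then

$$\Gamma=\lim_{n\to\infty}\frac1nH\big(K_{[1,n]}\mid Z_{[1,n]^c}\big).\tag{4}$$

*Proof:* a) The chain rule and (3) give $F_{m+n}\ge F_m+F_n$, and Fekete's lemma applies.

b) Place $\lfloor n/m\rfloor$ consecutive intervals $A_i$ of length $m$ in $A=[1,n]$. Let $q_i$ be the law of $Z_{A_i}$ given $\mathcal G_A$ and the preceding intervals. By (3), $q_i$ is $\mathcal G_{A_i}$-measurable. Hence $\rho_i=q_i(Z_{A_i})/\mathbb P(Z_{A_i}\mid\mathcal G_{A_i})$ has mean at most $1$, and $\mathbb E(\log\rho_i)^+\le1$. The chain rule gives

$$\zeta_A\ge\sum_i\zeta_{A_i}-\sum_i(\log\rho_i)^+ .$$

By the ergodic theorem, $\limsup_n\mathbb E(F-\zeta_A/n)^+\le F-F_m/m+1/m$. Let $m\to\infty$, and use $\mathbb E\zeta_A/n\to F$.

c) Take $A,A'$ as in (2). We can couple $Z_A$ with a copy that is independent of $Z_{A'^c}$ and differs from $Z_A$ with probability at most $3\beta(r)$. Fano's inequality gives

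$$H(Z_{A'})\ge H(Z_{A'}\mid Z_{A'^c})\ge H(Z_A)-3\beta(r)n\log|\mathcal Z|-1.$$

Thus $H(Z_A\mid Z_{A^c})/n\to h$. Finally, $H(K_A\mid Z_{A^c})=H(Z_A\mid Z_{A^c})-F_n$. ∎

By a *finite-state system* we mean (1) with finite alphabets, independent i.i.d. disturbances, and a stationary, irreducible, aperiodic state chain. Then $Z$ is a Markov chain, and $\pi_{[1,n]}$ depends on the exterior only through $Z_0$ and $Z_{n+1}$. In this case $K_{[1,n]}$ is a non-stochastic object: it is the common uncertain variable of the trajectories with these two symbols fixed.

## III. Leakage Rate in Brute-Force Guessing

An *attribute* is a function $U$ of $X^n$. Let $\mathsf P_N(U)$ be the largest probability of finding $U$ in at most $N$ guesses. Let $\mathsf P_N(U\mid Y^n)$ be the same quantity when the guesses may depend on $Y^n$.

**Definition 2 (Brute-Force Leakage Rate).** $\mathcal L_{\rm bf}$ is the supremum of the numbers $R>0$ for which there are attributes $U_n$ and budgets $N_n=2^{o(n)}$ with

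$$\limsup_{n\to\infty}\big[\mathsf P_{N_n}(U_n\mid Y^n)-\mathsf P_{2^{nR}}(U_n)\big]>0 .$$

The supremum of the empty set is zero.

In words, $2^{n\mathcal L_{\rm bf}}$ is the number of blind guesses that the observation is worth to an adversary with a subexponential budget.

**Theorem 2 (Gács–Körner Theorem with Memory).** For every absolutely regular source, $\mathcal L_{\rm bf}=\Gamma$. More precisely:

a) If the source is totally ergodic, $R>\Gamma$ and $N_n=2^{o(n)}$, then

$$\limsup_{n\to\infty}\ \max_U\big[\mathsf P_{N_n}(U\mid Y^n)-\mathsf P_{2^{nR}}(U)\big]\le0 .$$

b) If the source is absolutely regular, there is $c>0$ such that, for every $0<R<\Gamma$, some attributes $U_n$ satisfy

$$\liminf_n\mathsf P_1(U_n\mid Y^n)\ge c,\qquad \mathsf P_{2^{nR}}(U_n)\to0 .$$

The two parts are proved in Appendices A and B. The attribute in b) is the conditional common variable, computed for one fixed, fictitious exterior.

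The difficulty in a) is that components are discontinuous in the distribution. An arbitrarily small perturbation can merge all of them, so the source cannot simply be replaced by a Markov approximation. The proof fixes a block length, spaces the blocks far apart, and passes to a limit in which the exact exterior reappears.

**Example 1 (Memoryless Sources).** If $Z$ is i.i.d., the components of $\pi_{[1,n]}$ are products of single-letter components. Hence $\Gamma$ is the entropy of the common variable of $X_1$ and $Y_1$, as in [5].

**Remark 1.** Part b) fails for general totally ergodic sources. Ornstein and Weiss [15] constructed processes, isomorphic to Bernoulli shifts of positive entropy, in which every block is determined by its exterior. Let $X$ and $Y$ be independent copies of such a process. Then $F=0$ and $\Gamma>0$, whereas $\mathcal L_{\rm bf}=0$.

## IV. From Brute Force to a Single Reliable Guess

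**Definition 3 (One-Shot Leakage Rate).** $\mathcal L_{\rm os}$ is the supremum of the numbers $R>0$ for which there are attributes with $\mathsf P_1(U_n\mid Y^n)\to1$ and $\mathsf P_{2^{nR}}(U_n)\to0$. It is zero if there are none.

Clearly $\mathcal L_{\rm os}\le\mathcal L_{\rm bf}$. To attain $\Gamma$ reliably, the holders of $X^n$ and $Y^n$ must agree without knowing the boundary symbols on which $K_A$ depends.

**Definition 4 (Forgetful Source).** A source is *forgetful* if $Z_t$ is a function of the state $S_t$ of a stationary, irreducible, aperiodic Markov chain on a countable set, and

$$I(S_0;S_r\mid X_{[0,r]})\to0,\qquad I(S_0;S_r\mid Y_{[0,r]})\to0 .$$

Conditions of this kind are standard in filtering theory; see, e.g., [16]. For a finite-state system with $S=Z$, the first quantity is zero for $r\ge1$. The second tends to zero if some output is produced by only one state. Indeed, an occurrence of that output in $[0,r]$ makes $Z_0$ and $Z_r$ conditionally independent.

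**Theorem 3 (One Guess Suffices).** For every forgetful source, $\mathcal L_{\rm os}=\mathcal L_{\rm bf}=\Gamma$.

The proof is in Appendix C. Both parties sample a fictitious middle segment from its posterior law given the conditional common variable of a larger block. For a suitable block, this law barely depends on the boundary symbols, so the two samples can be made to agree. The entropy estimate behind this step is modelled on the entropy criterion for random walks [17], [18].

**Corollary 4 (Common Information Rate).** For every forgetful source,

$$\sup\Big\{\liminf_n\tfrac1nH(f_n(X^n)):\ \mathbb P\{f_n(X^n)\ne g_n(Y^n)\}\to0\Big\}=\Gamma .$$

*Proof:* If $\mathsf P_{2^{nR}}(U_n)\to0$, then $H(U_n)\ge(1-o(1))nR$. So Theorem 3 gives the lower bound. Conversely, let $R>\Gamma$. By Theorem 2a), $f_n(X^n)$ lies with probability tending to one in a set of at most $2^{nR}$ values. It takes at most $|\mathcal X|^n$ values in all, so its entropy is at most $nR+o(n)$. ∎

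**Example 2 (Two Guesses Beat One).** Let $B_t,D_t^0,D_t^1$ be independent fair bits, and put

$$X_t=(B_{t-1},B_t,D_t^{B_t}),\qquad Y_t=(B_{t-1}\oplus B_t,\,D_t^0,\,D_t^1).$$

This is a finite-state system. Given $B_0$, the record $Y^n$ determines $X^n$, so $\mathcal L_{\rm bf}=\Gamma=2$.

Let $X'$ be obtained by flipping every $B_t$ and reading the other data bit. Then $(X',Y)$ has the law of $(X,Y)$. If $f_n(X^n)$ can be guessed reliably, it therefore equals $f_n(X'^n)$ with probability tending to one. Given $B$, the sequences $X$ and $X'$ are independent. So $f_n(X^n)$ agrees with a function of $B_{[0,n]}$ with probability tending to one, and $\mathcal L_{\rm os}\le1$. The parities $B_{t-1}\oplus B_t$ attain this value.

## V. Leakage Without a Common Variable

Let $M$ be a finitely presented monoid with at least one generator. A finitely presented group is included by adding the inverses as generators. Let $\Sigma$ consist of the generators and a blank letter $e$ representing the identity, and let $\mu$ be a distribution with support $\Sigma$. For i.i.d. letters $s_t$ with law $\mu$, the *asymptotic entropy* of the random walk [21] is

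$$\mathfrak h(M,\mu)=\lim_n\tfrac1nH(s_1s_2\cdots s_n),$$

where the product is taken in $M$. The limit exists by subadditivity. For groups, it is positive exactly when there are non-constant bounded $\mu$-harmonic functions [17], [18].

Pad each defining relation with blanks so that its two sides have the same positive length. Call the resulting pairs of words *rules*, and add the rule $\{ae,ea\}$ for each generator $a$. Let $d$ be the largest length of a rule. The system is as follows.

- Cut the sequence $(s_t)$ into windows by an independent stationary renewal process, with window lengths uniform on $\{1,\dots,d\}$.
- The state is $X_t=(u,i)$ if time $t$ is the $i$-th position of a window containing the word $u$.
- The output $Y_t$ is chosen uniformly from the letter $u_i$, the state $(u,i)$ itself, and the tags $(\varrho,i)$ for the rules $\varrho$ that have $u$ as a side.

This is a finite-state system. It is forgetful because some outputs reveal the state.

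**Theorem 5 (Random Walk Entropy as Leakage).** For this system:

a) $\mathcal L_{\rm os}=\mathcal L_{\rm bf}=\mathfrak h(M,\mu)$.

b) Every random variable that is both a function of $(X_t)_{t\in\mathbb Z}$ and a function of $(Y_t)_{t\in\mathbb Z}$ is almost surely constant. In particular, $I_\star(X^n;Y^n)=0$ for every $n$.

The proof is in Appendix D.

**Example 3 (Text with Movable Blanks).** Let $M$ be the free monoid on $k$ letters. Let $\mu(e)=p$, with the remaining mass uniform. The release only blurs the positions of the blanks, and $\Gamma=(1-p)\log k$. Since $d=2$, the entropy rate of $X$ is at most $\Gamma+2$. For large $k$, nearly all of this entropy is exposed to one reliable guess, although the maximin information is identically zero. For the free group of rank $k$, with mass $1-p$ spread uniformly over the generators and their inverses, $\Gamma=(1-p)\frac{k-1}{k}\log(2k-1)$.

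## VI. Conclusions and Future Work

We extended the Gács–Körner theorem to all absolutely regular sources, with non-vanishing probability of agreement, and to forgetful hidden Markov sources, with vanishing error. The common uncertain variable still determines the leakage, but it must be formed after the exterior of the block is fixed. Without this conditioning it can be trivial while almost everything leaks.

We have not determined $\mathcal L_{\rm os}$ for sources that are not forgetful. Example 2 shows that a different formula is needed in general. It is also open whether Theorem 3 holds under a conditional mixing assumption that does not refer to a Markov representation.

## Appendix A: Proof of Theorem 2a)

We first prove a limiting form of the double Markov lemma of Ahlswede and Körner [13].

**Lemma 6.** For $k\ge1$, let $\tilde Z_k=(\tilde X_k,\tilde Y_k)$ take values in a fixed finite set. Let $T_k$ be discrete, and let $C_k$ be a function of $T_k$. Suppose that $\pi_k=\mathbb P(\tilde Z_k\in\cdot\mid C_k)$ converges in law to a random distribution $\pi$, and that

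$$I(\tilde Z_k;T_k\mid\tilde X_k,C_k)+I(\tilde Z_k;T_k\mid\tilde Y_k,C_k)\to0 .$$

Then

$$\liminf_kH(\tilde Z_k\mid T_k)\ge\mathbb E\sum_\kappa\pi(\kappa)H(\pi(\cdot\mid\kappa)),$$

where $\kappa$ ranges over the components of $\pi$.

*Proof:* Put $\nu_k=\mathbb P(\tilde Z_k\in\cdot\mid T_k)$, so that $\mathbb E[\nu_k\mid\pi_k]=\pi_k$. Pinsker's inequality gives $\mathbb E\sum_{x,y}|\nu_k(x,y)-\nu_k(x)\pi_k(y\mid x)|\to0$. Multiplying each term by $\pi_k(x)\le1$ yields

$$\mathbb E\sum_{x,y}\big|\nu_k(x,y)\pi_k(x)-\nu_k(x)\pi_k(x,y)\big|\to0 .$$

The same holds with $x$ and $y$ exchanged.

Pass to a subsequence that attains the lower limit and along which $(\pi_k,\nu_k)$ converges in law to $(\pi,\nu)$. Testing against continuous functions of $\pi$ gives $\mathbb E[\nu\mid\pi]=\pi$. Hence $\nu$ is almost surely supported within the support of $\pi$. On that support,

$$\frac{\nu(x,y)}{\pi(x,y)}=\frac{\nu(x)}{\pi(x)}=\frac{\nu(y)}{\pi(y)} .$$

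So $\nu/\pi$ is constant on each component, and $H(\nu)\ge\sum_\kappa\nu(\kappa)H(\pi(\cdot\mid\kappa))$. Take expectations, using $\mathbb E[\nu\mid\pi]=\pi$ and $H(\tilde Z_k\mid T_k)=\mathbb EH(\nu_k)\to\mathbb EH(\nu)$. ∎

*Step 1: Change of measure.* Suppose that a) fails. Then, for some $\delta>0$ and infinitely many $n$, there are an attribute $U$ and lists $\Lambda(Y^n)$ of size at most $N_n$ with

$$\mathbb P\{U\in\Lambda(Y^n)\}\ge\mathsf P_{2^{nR}}(U)+\delta .$$

Fewer than $2^{nR}$ values of $U$ have probability above $2^{-nR}$. So the event that $U$ is in the list and is not one of these values has probability at least $\delta$. Following the method of [14], let $Q$ be the law of $Z^n$ conditioned on this event. Then

$$Q\le\mathbb P/\delta,\qquad H_Q(U)\ge nR-\log(1/\delta),\qquad H_Q(U\mid X^n)=0,\qquad H_Q(U\mid Y^n)=o(n).$$

We use the following fact. If $V$ is a function of $Z^n$ and is a segment, of length proportional to $n$, of a fixed stationary ergodic process on a finite alphabet, then

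$$H_Q(V)=H(V)+o(n).\tag{5}$$

Indeed, $H_Q(V)$ differs from $\mathbb E_Q[-\log\mathbb P(V)]$ by at most $\log(1/\delta)$. The $L^1$ convergence in the Shannon–McMillan theorem persists under $Q\le\mathbb P/\delta$. In particular,

$$H_Q(Z^n\mid U)\le n(h-R)+o(n).\tag{6}$$

*Step 2: Sparse blocks.* Fix $m\ge1$ and $k\ge2$. Divide $[1,n]$ into blocks of length $m$, colour them cyclically with $k$ colours, and discard those within distance $km$ of an end. For a retained block $A$, let $C_A$ consist of the $(k-1)m$ symbols of $Z$ on each side of $A$.

Let $B$ be the union of the retained blocks of one colour, and let $\bar B=[1,n]\setminus B$. For a block $A\subseteq B$, let $T_A$ consist of $U$, $Z_{\bar B}$, and the symbols in the earlier blocks of $B$. Then $C_A$ is a function of $Z_{\bar B}$, hence of $T_A$. The chain rule gives

$$\sum_AH_Q(Z_A\mid T_A)=\sum_BH_Q(Z_B\mid U,Z_{\bar B})\le H_Q(Z^n\mid U).\tag{7}$$

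For one colour with $b$ blocks,

$$\begin{aligned}\sum_{A\subseteq B}H_Q(Z_A\mid X_A,T_A)&\ge H_Q(Z_B\mid X_B,Z_{\bar B},U)\\&\ge H_Q(Z_B\mid X_B,Z_{\bar B})-o(n)\\&\ge H_Q(Z_B\mid Z_{\bar B})-\sum_{A\subseteq B}H_Q(X_A\mid C_A)-o(n).\end{aligned}\tag{8}$$

The second inequality holds because $(X_B,Z_{\bar B})$ determines $X^n$. Since $H_Q(U\mid Y^n)=o(n)$, (8) also holds with $Y$ in place of $X$.

Up to boundedly many symbols, $Z_{\bar B}$ is a segment of a process that is stationary and ergodic under the shift by $km$. Apply (5) to $Z^n$ and to $Z_{\bar B}$. With $\eta=H(Z_{[1,m]}\mid Z_{[1,m]^c})$, we obtain

$$H_Q(Z_B\mid Z_{\bar B})=H(Z_B\mid Z_{\bar B})+o(n)\ge b\eta-o(n),\tag{9}$$

where the last step uses the chain rule and conditioning.

*Step 3: Passing to the limit.* Choose a retained block $A$ uniformly, independently of $Z^n\sim Q$. Put $\tilde Z=Z_A$, $C=C_A$ and $T=(A,T_A)$. By the $L^1$ ergodic theorem and $Q\le\mathbb P/\delta$, the law of $(\tilde Z,C)$ converges as $n\to\infty$ to the $\mathbb P$-law of $(Z_{[1,m]},C_{[1,m]})$.

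Averaging (8) and (9) over the colours gives $H(\tilde Z\mid\tilde X,T)\ge\eta-H(\tilde X\mid C)-o(1)$. Therefore

$$I(\tilde Z;T\mid\tilde X,C)\le H(\tilde Z\mid C)-\eta+o(1)=H(Z_{[1,m]}\mid C_{[1,m]})-\eta+o(1),$$

and likewise for $\tilde Y$. By (6) and (7), $H(\tilde Z\mid T)\le m(h-R)+o(1)$.

As $k\to\infty$, martingale convergence shows that the law of $Z_{[1,m]}$ given $C_{[1,m]}$ tends to $\pi_{[1,m]}$, and that $H(Z_{[1,m]}\mid C_{[1,m]})\to\eta$. For each $k$, choose $n$ sufficiently large. Lemma 6 then applies and gives $F_m\le m(h-R)$. Letting $m\to\infty$ yields $R\le\Gamma$, a contradiction. ∎

## Appendix B: Proof of Theorem 2b)

Choose $r$ such that $\tau=3\beta(r)\le1/12$, and let $R<R'<\Gamma$. Take $A,A'$ as in (2), and put $E=Z_{A'^c}$. Write $\pi^\omega$ for the law of $Z_{A'}$ given $E=\omega$.

By (2), the event $\mathbb P(Z_A\mid E)>2\mathbb P(Z_A)$ has probability at most $2\tau$. Outside this event,

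$$\pi^E(K_{A'})=\pi^E(Z_{A'})\,2^{\zeta_{A'}}\le2\,\mathbb P(Z_A)\,2^{\zeta_{A'}} .$$

The Shannon–McMillan theorem and Proposition 1b) now show that $\pi^E(K_{A'})\le2^{-nR'}$ with probability at least $1-2\tau-o(1)$.

For words $x$ on $A$ and $g$ on $A'\setminus A$, denote the combined word by $xg$. Call $xg$ *usable* for $\omega$ if both of the following hold:

- it belongs to a component $\kappa$ of $\pi^\omega$ with $\pi^\omega(\kappa)\le2^{-nR'}$;
- its marginal probability satisfies $\pi^\omega(xg)\ge\mathbb P\{X_A=x\}/n$.

The true word $X_{A'}$ violates the second condition with probability at most $\sum_{x,g}\mathbb P\{X_A=x\}/n=|\mathcal X|^{2r}/n$.

Let $\mathcal E_\omega$ be the set of pairs $(x,y)$ for which, for some $g$ and $g'$, the word $xg$ is usable and $yg'$ belongs to the same component. We have shown that $\mathbb P\{Z_A\in\mathcal E_E\}\ge1-2\tau-o(1)$. By (2), replacing $E$ with an independent copy costs at most $\tau$. For large $n$, some fixed $\omega$ therefore has $\mathbb P\{Z_A\in\mathcal E_\omega\}\ge1/2$. One fixed pair $(g,g')$ then works with probability at least $c=\frac12|\mathcal Z|^{-2r}$.

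Define $U_n$ to be the component of $X^ng$ if this word is usable, and $U_n=X^n$ otherwise. Guessing the component of $Y^ng'$ succeeds with probability at least $c$.

It remains to show that $U_n$ is hard to guess blindly. By usability, each component $\kappa$ that occurs as a value of $U_n$ satisfies

$$\mathbb P\{U_n=\kappa\}\le n\,\pi^\omega(\kappa)\le n2^{-nR'} .$$

In particular, $\mathbb P(X^n)\le n2^{-nR'}$ with probability at least $c$, so the entropy rate of $X$ is at least $R'$. Hence

$$\mathsf P_{2^{nR}}(U_n)\le n2^{-n(R'-R)}+\mathsf P_{2^{nR}}(X^n)\to0 .\qquad∎$$

## Appendix C: Proof of Theorem 3

By Theorem 2, it suffices to attain every $0<R<\Gamma$. Replace the exterior $Z_{A^c}$ in Definition 1 by $S_{A^c}$, and mark the resulting objects with a prime. Inclusion (3) and parts a) and b) of Proposition 1 hold with the same proofs. Since $\mathcal G'_A\supseteq\mathcal G_A$, we have $F'\le F$. Choose $\theta\in(0,1)$ with $(1-\theta)(h-F'-2\theta)>R$, and fix $\delta>0$.

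*Step 1: A stable posterior.* Choose $r$ so that both quantities in Definition 4 are at most $\delta$. Then choose $J$ so large that $a=Jr$ satisfies $F'_a\ge aF'-J\delta$. For every large $n$, there is an integer $\ell$ with

$$(1-\theta)n\le\ell\le n-2a-2,\qquad F'_{\ell+2a}-F'_\ell\le2aF'+\delta .$$

Otherwise, summing the opposite inequalities along a progression with step $2a$ would contradict $F'_n/n\to F'$.

Let $A_0=[a+2,a+\ell+1]$, and obtain $A_j$, $j\le J$, by adding $jr$ positions on each side. Put

$$p_j=\mathbb P(Z_{A_0}\in\cdot\mid\mathcal G'_{A_j}).$$

The chain rule and (3) give $F'_{\ell+2a}\ge H(Z_{A_0}\mid\mathcal G'_{A_J})+2F'_a$. The $\sigma$-fields decrease with $j$, so

$$\sum_{j<J}\mathbb E\,D(p_j\|p_{j+1})=H(Z_{A_0}\mid\mathcal G'_{A_J})-F'_\ell\le F'_{\ell+2a}-F'_\ell-2F'_a\le3J\delta .$$

By Pinsker's inequality, some $j<J$ satisfies

$$\mathbb E\|p_j-p_{j+1}\|\le2\sqrt\delta .\tag{10}$$

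*Step 2: Removing the boundary states.* Let $t_2<t_3$ be the positions adjacent to $A_j$, and let $t_1=t_2-r$ and $t_4=t_3+r$. All four lie in $[1,n]$. Put $X^*=X_{[t_1,t_4]}$, $D_{\rm in}=(S_{t_2},S_{t_3})$ and $D_{\rm out}=(S_{t_1},S_{t_4})$. By the Markov property, $p_j$ is a function of $(X^*,D_{\rm in})$, and $p_{j+1}$ is a function of $(X^*,D_{\rm out})$.

Given $X^*$, the states still form a Markov chain. Hence

$$I(D_{\rm in};D_{\rm out}\mid X^*)\le I(S_{t_1};S_{t_2}\mid X^*)+I(S_{t_3};S_{t_4}\mid X^*).$$

The first term on the right is at most

$$I\big(S_{t_1};S_{t_2},X_{(t_2,t_4]}\mid X_{[t_1,t_2]}\big)=I\big(S_{t_1};S_{t_2}\mid X_{[t_1,t_2]}\big)\le\delta ,$$

and the second is bounded in the same way.

Replace $D_{\rm out}$ by a copy that has the same law given $X^*$ but is conditionally independent of $D_{\rm in}$. By Pinsker's inequality, this changes the left side of (10) by at most $\sqrt\delta$. Averaging over the copy and using convexity, we find that $p^X=\mathbb E[p_{j+1}\mid X^*]$ satisfies

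$$\mathbb E\|p_j-p^X\|\le3\sqrt\delta .$$

The same argument gives a function $p^Y$ of $Y^n$ with $\mathbb E\|p_j-p^Y\|\le3\sqrt\delta$.

*Step 3: Sampling.* We use correlated sampling [19], [20]. For any finite set, there is a random map $\phi$ from distributions on the set to its elements such that $\phi(p)$ has law $p$ and $\mathbb P\{\phi(p)\ne\phi(q)\}\le2\|p-q\|$ for all $p,q$.

Take $\phi$ independent of the source, and put $U=\phi(p^X)$, $V=\phi(p^Y)$ and $W=\phi(p_j)$. Then $U=V=W$ with probability at least $1-12\sqrt\delta$. Let $P_0$ be the law of $Z_{A_0}$, and call $W$ *typical* if

$$P_0(W)\le2^{-\ell(h-\theta)}\quad\text{and}\quad p_j(W)\ge2^{-\ell(F'+\theta)} .$$

The pair $(W,p_j)$ has the law of $(Z_{A_0},p_j)$, and $p_j(Z_{A_0})\ge2^{-\zeta'_{A_j}}$. By the Shannon–McMillan theorem and Proposition 1b), $W$ is typical with probability tending to one.

For large $n$, we can therefore fix $\phi$ so that, with probability at least $1-13\sqrt\delta$, we have $U=V=W$ and $W$ is typical. Now $U$ is an attribute and $V$ is a function of $Y^n$. Since $\mathbb Ep_j(w)=P_0(w)$, Markov's inequality gives, for every word $w$,

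$$\mathbb P\{W=w,\ W\text{ typical}\}\le2^{-\ell(h-F'-2\theta)} .$$

Thus $\mathsf P_1(U\mid Y^n)\ge1-13\sqrt\delta$ and $\mathsf P_{2^{nR}}(U)\le13\sqrt\delta+o(1)$. Letting $\delta\to0$ slowly with $n$ completes the proof. ∎

## Appendix D: Proof of Theorem 5

Put $\hat K_n=(Z_0,K_{[1,n]},Z_{n+1})$. Since $Z$ is Markov, (4) gives $\Gamma=\lim H(\hat K_n)/n$. The values of $\hat K_n$ are the classes of possible paths on $[0,n+1]$ under *moves* that fix both end symbols and preserve either $X$ or $Y$.

*Lower bound in a).* We show that the product $s_0\cdots s_{n+1}\in M$ is unchanged by a move. This is clear if $X$ is preserved.

Suppose that $Y$ is preserved. An output that is not a letter identifies an interval that is a window of both paths. The two words in this window are identical or are the sides of a rule. If the window contains $0$ or $n+1$, they are identical, because the end states record them. Distinct windows are disjoint, and outside the identified windows the output is the letter of both paths. So the products agree. Hence $H(\hat K_n)\ge H(s_0\cdots s_{n+1})$ and $\Gamma\ge\mathfrak h(M,\mu)$.

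*Upper bound in a).* Let $w$ be the word strictly between the window containing $0$ and the window containing $n+1$. Three operations are available.

- The outputs in $[1,n]$ can be changed to any permitted values, since this preserves $X$.
- Once the outputs along $w$ are letters, the division of $w$ into windows can be changed arbitrarily, since this preserves $Y$.
- A side of a rule occurring in $w$ can be made a window, given tag outputs, and replaced by the other side.

Thus $\hat K_n$ is determined by the end symbols and the class of $w$ under the rules.

Fix $m$. There is an integer $c_m$ such that, whenever $u,v\in\Sigma^m$ are equal in $M$, the rules connect $ue^{c_m}$ to $ve^{c_m}$. Indeed, there are finitely many such pairs, and each has a finite derivation from the defining relations. The rules $\{ae,ea\}$ carry spare blanks to wherever a step needs them.

Place $b=\lfloor(n-\sqrt n)/m\rfloor$ consecutive blocks of length $m$, starting at time $d+1$. With probability tending to one, $w$ contains at least $c_m$ blanks after the last block. On this event, any block can be replaced by any word of length $m$ with the same product: move the blanks next to it, rewrite, and move them back. Then $\hat K_n$ is determined by the end symbols, the $O(\sqrt n)$ letters outside the blocks, and the $b$ block products. Therefore

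$$H(\hat K_n)\le\frac nmH(s_1\cdots s_m)+o(n).$$

Letting $n\to\infty$ and then $m\to\infty$ gives $\Gamma\le\mathfrak h(M,\mu)$. Theorem 3 now proves a).

*Proof of b).* Let $\psi$ be a bounded common function of the two processes. It is $\mathcal G_A$-measurable for every finite interval $A$. Given the exterior, every possible filling of $A$ has positive probability. So $\psi$ is almost surely unchanged by the operations above.

As a function of $X$, the variable $\psi$ depends on the letters and the window cuts, and it is unchanged by finite modifications of the cuts. The cut process is independent of the letters and absolutely regular. By (2), its two-sided tail is trivial. Hence $\psi$ is a function of the letters alone. It is invariant under exchanging a blank with an adjacent letter.

Describe the letters by the indicators $\xi_t=1\{s_t\ne e\}$ and the sequence $(a_i)_{i\in\mathbb Z}$ of non-blank letters, with $a_1$ the first at a positive time. These are independent i.i.d. sequences. An exchange at positions $(t,t+1)$ with $t\ne0$ transposes two indicators and fixes $(a_i)$. The Hewitt–Savage law, applied on each half-line, shows that $\psi$ is a function of $(a_i)$ alone. An exchange at $(0,1)$ shifts $(a_i)$ by one place. So $\psi$ is a shift-invariant function of an i.i.d. sequence, and is constant.

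In particular, the law of $(X^n,Y^n)$ has a single component, and $I_\star(X^n;Y^n)=0$. ∎

## References

[1] N. Ding and F. Farokhi, "Measuring information leakage in non-stochastic brute-force guessing," arXiv:2107.01113, 2021.

[2] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[3] G. N. Nair, "A nonstochastic information theory for communication and state estimation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] F. Farokhi and G. Nair, "Non-stochastic private function evaluation," arXiv:2010.09968, 2020.

[5] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[6] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[7] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

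[8] L. Csirmaz, "A short proof of the Gács–Körner theorem," arXiv:2306.14718, 2023.

[9] L. Yu and V. Y. F. Tan, "Common information, noise stability, and their extensions," arXiv:2211.01788, 2022.

[10] L. Yu and V. Y. F. Tan, "Asymptotic coupling and its applications in information theory," arXiv:1712.06804, 2017.

[11] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, vol. 2, 2005.

[12] S. Verdú and T. Weissman, "The information lost in erasures," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] R. Ahlswede and J. Körner, "On common information and related characteristics of correlated information sources," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, 2006.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[15] D. S. Ornstein and B. Weiss, "Every transformation is bilaterally deterministic," *Israel J. Math.*, vol. 21, 1975.

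[16] T. Kaijser, "A limit theorem for partially observed Markov chains," *Ann. Probab.*, vol. 3, 1975.

[17] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[18] Y. Derriennic, "Quelques applications du théorème ergodique sous-additif," *Astérisque*, vol. 74, 1980.

[19] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.

[20] T. Holenstein, "Parallel repetition: Simplification and the no-signaling case," *Theory of Computing*, vol. 5, 2009.

[21] A. Avez, "Entropie des groupes de type fini," *C. R. Acad. Sci. Paris Sér. A*, vol. 275, 1972.
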